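# The Optimal Acquisition Time of Distributed Device Detection for M2M Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a machine-to-machine (M2M) network of $N=Ld$ devices in $L$ clusters of size $d$. At most $K_B$ clusters are active, each with at most $K_I$ active devices. In the scheme of Chang, Jung, Zhou and Stańczak, the base station (BS) counts the active devices of each cluster, and each cluster then identifies its own active members. Their main theorem gives acquisition time $\mathcal O(\max\{K_B\log N,K_BK_I\log d\})$ and complexity $\mathcal O(N(K_I^2+\log N))$. We determine the optimal acquisition time, including its leading constant, for every amount of feedback. Let $K=K_BK_I$, $H_B=K_B\ln(L/K_B)$ and $H_I=K\ln(d/K_I)$. Fix the signal-to-noise ratio $\rho$ per device, and suppose that $K_I=o(d)$ and that $K$ outgrows every power of $\log N$. If the BS may broadcast $b$ nats besides the counts, the optimal acquisition time is
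$$(1+o(1))\,\frac{\max\{H_B,\ H_I-b,\ (H_B+H_I)/2\}}{\frac12\ln(1+K\rho)}.$$
The lower bound holds for all signatures and decoders. It is approached with $\mathcal O((LK_I+K_Bd)\log^9N)$ operations in the whole network.

## I. Introduction

Before an M2M network can assign resources, it must learn which devices want to transmit. Each active device announces itself with a signature, and the signatures add up on the channel. Their length $M$, the *acquisition time*, is an overhead paid in every access period.

Chang, Jung, Zhou and Stańczak [1] observed that activity is sparse both across clusters and within them. They used compressed sensing (CS) to divide the detection between the BS and the clusters. Their result is a sufficient condition on $M$. It leaves open how short the signatures can be, whether distributed detection needs more or fewer slots than centralized detection, and how much feedback helps. This paper answers these three questions.

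### A. Main Contribution

We keep the two steps of [1]:

- (i) The BS finds and broadcasts the number of active devices in each cluster. It may append $b\in[0,\infty]$ further nats. The setting of [1] is $b=0$.
- (ii) A receiver in each active cluster identifies the active members of that cluster from its own faded observation.

Let $\rho$ be the power limit per device, relative to the noise. Define
$$K=K_BK_I,\qquad H_B=K_B\ln\frac L{K_B},\qquad H_I=K\ln\frac d{K_I},$$
$$H=\max\Big\{H_B,\ H_I-b,\ \frac{H_B+H_I}2\Big\},\qquad C=\frac12\ln(1+K\rho).$$
Let $M^*$ be the least acquisition time that permits error probability at most $1/N$ in the model of Section IV.

**Theorem 1.** *Let $N\to\infty$ with $\min\{K,K\rho\}\ge\ln^7N$ and $\rho\le N^{\mathcal O(1)}$.*

*(a) For every fixed $\eta\in(0,1/100]$, the scheme of Section V detects any given activation pattern with overwhelming probability, and*
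$$M\le\frac{(1+18\eta)H+\mathcal O(K)}{C-3\ln\ln N}.\tag{1}$$
*The BS and all cluster heads together use $\mathcal O((LK_I+K_Bd)\ln^9N)$ operations. Bound (1) is also attained under a peak power limit $\rho$, with $\mathcal O(NM\ln N)$ operations per receiver.*

*(b) Every scheme with error probability at most $\delta\le1/2$ satisfies*
$$M\ge\frac{(1-2\delta)H-K\,(h(\delta)+1/\ln N)}{C+\ln\ln N},\tag{2}$$
*where $h$ is the binary entropy function.*

*(c) If $K_I\le d/2$, then $M^*=\Theta(H/C)$. If $K=o(H)$, as holds whenever $K_I=o(d)$, and $\ln\ln N=o(C)$, then*
$$M^*=(1+o(1))\,H/C.\tag{3}$$

At fixed $\rho$, (1) improves the acquisition time of [1] by a factor $\Omega(\log K)$. It improves the later bound for hierarchically sparse recovery [2] by a factor of the same order. Each additional nat of feedback saves $1/C$ slots until $b=(H_I-H_B)_+/2$, and further feedback saves nothing to first order. Centralized detection needs $(1-o(1))(H_B+H_I)/C$ slots (Corollary 1). It can therefore be twice as slow as distributed detection, even when $b=0$.

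The complexity is $\mathcal O(N(K_I/d+K_B/L)\ln^9N)$. This is below the bound of [1] if both $d/K_I$ and $L/K_B$ exceed $\ln^9N$, or if $K_I\ge\ln^5N$. It never exceeds that bound by more than a polylogarithmic factor.

For example, take $K_B=d=N^{1/4}$, $K_I=2$, $b=0$ and fixed $\rho$. Then $M^*\sim2K$, which we approach with $N^{3/4+o(1)}$ operations. A centralized detector needs $(4-o(1))K$ slots, and the bounds of [1], [2] are of order $K\log N$.

### B. Organization of the Paper

Section II collects tools and earlier work. Section III outlines the scheme, and Section IV states the model. Section V specifies the signatures and decoders. Section VI contains the proofs, and Section VII concludes.

### C. Notational Remarks

Information is measured in nats. We write $\|\cdot\|$ for the Euclidean or operator norm, $v_U$ for the restriction of $v$ to $U$, and $\circ$ for the entrywise product. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $\mathcal O(N^{-a})$ for every fixed $a$. All such estimates are uniform, so polynomially many can be intersected. Constants $c,c_0,c_1$ depend only on the sub-Gaussian parameter $\psi$ defined below, and $c$ may change from line to line. Constants in $\mathcal O(\cdot)$ may also depend on $\eta$ and on the exponent bounding $\rho$. Throughout, $N$ is sufficiently large.

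## II. Background

### A. Compressed Sensing

The sub-Gaussian norm of $X$ is $\inf\{t>0:\mathbb E e^{X^2/t^2}\le2\}$. Fix $\psi\ge2$. A random matrix is *admissible* if its entries are independent, with mean zero, variance one and sub-Gaussian norm at most $\psi$. We use the following standard facts, as well as Bernstein's inequality; see [5, Ch. 2, Lemma 3.4.2 and Thm. 4.6.1].

**(F1)** Let $\Phi$ be admissible with $m$ rows, and let $P$ project onto a fixed subspace of dimension $r$. If $u\ge0$ and $\sqrt r+u\le\sqrt m$, then with probability at least $1-2e^{-u^2}$,
$$\|P(\Phi^T\Phi/m-\mathrm{Id})P\|\le c_0(\sqrt r+u)/\sqrt m .$$
We take $c_0\ge1$ and put $c_1=4c_0$.

**(F2)** A linear combination of entries of an admissible matrix, with coefficient vector $v$, has sub-Gaussian norm at most $c\|v\|$. By Taylor expansion, each entry $X$ satisfies $\mathbb Ee^{uX}\le e^{(1+\eta)u^2/2}$ for $|u|\le u_0(\eta,\psi)$.

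**(F3)** A sum of independent $[0,1]$-valued variables with total mean at most $\mu$ exceeds $(1+\eta)\mu$ with probability at most $e^{-\eta^2\mu/3}$.

### B. Related Works

Roth et al. [2] recover all real vectors with the present sparsity structure from $\mathcal O(H_B+H_I+K)$ Gaussian measurements at one receiver. Signal-strength conditions for exact recovery in this model are studied in [6]. Our guarantee concerns a given binary vector, as in [1].

For one receiver and no clusters, Chen, Chen and Guo [3] obtained the identification cost $Nh(K/N)/C$ by exhaustive search. Their bounds match when this cost is $\Omega(K)$. Related thresholds for Gaussian designs appear in [7]. Spatial coupling gives efficient decoding within a constant factor of the limit for noiseless pooled data with $K=N^\theta$ [8]. It has also been applied to multiple access with linearly many users [9].

The closest algorithmic predecessor is due to Fletcher, Rangan and Goyal [4]. They combine exponential power shaping with sequential orthogonal matching pursuit. About $4K\ln N/\ln(1+\mathrm{SNR})+K$ complex measurements then suffice at a single receiver, which need not know the received symbols. We take power shaping from that work and from sparse superposition codes [10].

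Our decoder is iterative hard thresholding (IHT) [11] with decreasing thresholds, as in Ndaoud [12], and with rounding added. Its analysis uses weighted sparsity in the sense of [13]. The feedback strategy is a form of partial decode-and-forward [14]. The converse uses the classical interchangeability of receivers with equal marginal laws [15]. Sharing a signature within a cluster, so that the BS sees only counts, is the idea of [1].

To our knowledge, the trade-off (3) is new, as are the signatures that attain it at the BS and at all heads simultaneously.

## III. Proposed Scheme Description

Clusters are split into *cells*, and cells are hashed into short *frames*. Each cell has a random power level. A receiver works downward through these levels and cancels the stronger signals as it goes.

### A. Half-Duplex M2M Network

Each cluster has a head that listens during acquisition and is not one of the $N$ transmitters.

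- **Phase 1: Clustering.** Cells and signatures are drawn and made public.
- **Phase 2: Signal Acquisition.** The active devices send their signatures.
- **Phase 3: Decoding at BS.** The BS recovers and broadcasts the counts. If feedback is available, it also resolves a fraction of the cells completely and broadcasts their patterns.
- **Phase 4: Decoding at Cluster Heads.** Each head decodes the frames used by its cluster. It can then rank its active members for resource access, as in [1].

### B. Full-Duplex M2M Network

Here every active device performs Phase 4 itself. The failure probability per receiver will be smaller than every power of $1/N$. Hence (1) also holds in this mode, at a cost of $\mathcal O(d\ln^9N)$ operations per active device. The converse is stated for the half-duplex mode.

## IV. System Model

### A. Transmitter Side

The activation pattern is $x=(x_1,\dots,x_L)$ with $x_\ell\in\{0,1\}^d$. The set $\mathcal S_B$ of nonzero blocks has size at most $K_B$. The support $\mathcal S_{I,\ell}$ of $x_\ell$ has size at most $K_I$.

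The signatures are the columns $a_i$ of $A\in\mathbb R^{M\times N}$ and satisfy $\|a_i\|^2\le M\rho$. The peak power limit is the stronger requirement $a_{ti}^2\le\rho$. The matrix may be random, but it is independent of the pattern, the channels and the noise. It is known to all receivers, and conditioning on $A$ includes any other public randomness.

### B. Receiver Side

After the pre-equalization of [1], the BS and head $\ell$ observe
$$y=Ax+\epsilon,\qquad y^{(\ell)}=(A\circ G^{(\ell)})x+\epsilon^{(\ell)}.\tag{4}$$
The noise vectors are independent standard Gaussian vectors, independent of the gains. The gain matrices $G^{(\ell)}$ are admissible and have a common law. Head $\ell$ knows $G^{(\ell)}$.

This makes explicit the assumption in [1] that the effective in-cluster matrix has independent sub-Gaussian entries, for instance through frequency hopping. The analysis in [1] needs the gains to vary between slots, since constant gains and a shared signature give an in-cluster matrix of rank one. Corollary 2 treats constant gains as well.

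### C. Problem Formulation

- *Challenge 1:* From $y$, the BS must find all counts $|\mathcal S_{I,\ell}|$. It broadcasts them together with a message $f(y,A)$ that takes at most $e^b$ values.
- *Challenge 2:* From $y^{(\ell)}$, $G^{(\ell)}$ and the broadcast, each head $\ell\in\mathcal S_B$ must find $\mathcal S_{I,\ell}$.

Functions of the counts and $A$, such as the collision patterns of [1], carry no further information and are not charged to $b$. The *error probability* is the maximum over $x$ of the probability that some receiver fails. Complexity counts arithmetic operations, with signatures and gains stored in advance.

## V. Algorithm Design

Fix $\eta\in(0,1/100]$ and put $\gamma=(\eta/(16c_1))^2$. Let $\lambda_0\ge5/\eta$ be a constant that is large enough for Lemma 1.

### A. Structured Random Signature Model

Set
$$\Lambda=C-3\ln\ln N,\qquad B=\max\{1,\lfloor K_I/\ln^2N\rfloor\},\qquad q=(1+\eta)K_I/B,$$
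$$\lambda_B=\max\{\ln(L/K_B),\lambda_0q\},\qquad \lambda_I=\max\{\ln(d/K_I),\lambda_0\}.$$
The hypotheses of Theorem 1 give $C/7\le\Lambda=\mathcal O(\ln N)$. Also $K_I/B\le2\ln^2N$, so $K_BB\ge K/(2\ln^2N)$. We may therefore choose an integer $R$ with
$$1\le R\le R_{\max}=\Big\lfloor\frac{\eta K_BB}{\Lambda\ln^2N}\Big\rfloor,\qquad\text{and put}\qquad\kappa=\frac{K_BB}{R\Lambda}\ge\frac{\ln^2N}\eta .$$

Let $p^*=\min\{b,(H_I-H_B)_+/2\}/H_I$, with $p^*=0$ if $H_I=0$. Put $p=(1-4\eta)p^*$ if $p^*\ge2\eta$ and $\ln(d/K_I)\ge\lambda_0$, and put $p=0$ otherwise. Then $1-2p\ge\eta$, and either $p=0$ or $p\ge\eta$.

There are $R$ frames. Each has two segments, of lengths
$$T_1=\big\lceil(1+10\eta)\kappa\max\{\lambda_B,(1-2p)q\lambda_I\}\big\rceil,\qquad T_2=\big\lceil(1+10\eta)p\kappa q\lambda_I\big\rceil .\tag{5}$$
Thus $M=R(T_1+T_2)$. The following choices are all independent.

1. Each device joins one of the $B$ cells of its cluster uniformly at random.
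2. Each cell draws a uniform frame, and its devices are silent in all other frames.
3. Each cell draws an amplitude $\alpha=\sqrt{R\rho}\,e^{-V}$, with $V$ uniform on $[0,\Lambda]$.
4. Each cell draws type 1, 2 or 3 with probabilities $1-2p$, $p$ and $p$.
5. In segment 1, all devices of a cell share one uniformly random $\pm\alpha$ sequence.
6. In segment 2, type 1 cells are silent. The devices of a type 2 cell share a new random $\pm\alpha$ sequence. Each device of a type 3 cell has its own random $\pm\alpha$ sequence.

Every signature has energy at most $(T_1+T_2)R\rho=M\rho$. For $R=1$ the peak power limit holds as well.

### B. Rounded Thresholding

All receivers use one routine. It is given $y=\Phi z+\epsilon$, where $\Phi\in\mathbb R^{m\times n}$ and $z_i=\nu_iw_i$. The weights $w_i>0$ are known, and the $\nu_i$ are unknown integers in $[0,s]$, where $s\ge1$.

For $j\in\mathbb Z$, let $\tau_j=e^{-\gamma j}$ and $E_j=\{i:sw_i\ge\tau_j\}$. Define $Q_j(u)_i$ to be a multiple of $w_i$ nearest to $u_i$ if $i\in E_j$ and $u_i\ge\tau_j$, and zero otherwise. In particular, $Q_j(z)$ keeps exactly those entries of $z$ that are at least $\tau_j$.

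**Algorithm 1: Rounded IHT**

1. Let $j_0$ be the largest $j$ with $\tau_j>s\max_iw_i$. Let $J$ be the smallest $j$ with $\tau_j<\min_iw_i/2$. Set $\hat z=0$.
2. For $j=j_0+1,\dots,J$, update $\hat z\leftarrow Q_j\big(\hat z+\Phi^T(y-\Phi\hat z)/m\big)$.
3. Repeat the update with $j=J$ another $\lceil\log_2N\rceil$ times.
4. Return $(\hat z_i/w_i)_i$.

In the four calls below, the weights are the cell amplitudes. Calls (P2) and (P3) are omitted if $p=0$.

### C. Block Support Recovery at BS

The BS first runs (P1) in every frame, which yields $\mathcal S_B$ and the counts. It then runs (P2) in every frame.

- **(P1)** From segment 1, decode the number of active devices in each cell of the frame. There is one column per cell, and $s=q$.
- **(P2)** Subtract the type 2 cells from segment 2, which requires only their counts. Decode the devices in the type 3 cells of active clusters, with $s=1$.

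The broadcast lists, frame by frame, the cells of the active clusters. This list is a function of $\mathcal S_B$ and $A$. The message $f$ contains the patterns found in (P2). If they do not fit, the BS sends a fixed message and we count a failure.

### D. In-block Support Recovery at Devices

A head processes only the frames that contain a cell of its cluster. In each of them it subtracts the type 3 devices from both segments, using $f$ and its known gains. It then makes two calls with $s=1$.

- **(P3)** From segment 2, decode the devices in the type 2 cells of active clusters.
- **(P4)** Subtract these devices from segment 1. Decode the devices in the type 1 cells of active clusters.

## VI. Theoretical Performance Analysis

We first analyze Algorithm 1, then apply it to the four calls, and finally prove the converse.

### A. Exact Recovery by Rounded Thresholding

Call $D_j=[\tau_{j+1},\tau_j)$ a *bin*. The pair $(w,z)$ is *$(k,\lambda)$-spread* if, for every $j$,

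- (S1) at most $(1+\eta)\gamma k$ indices have $z_i\in D_j$;
- (S2) at most $(1+\eta)\gamma k$ indices have $z_i\ne0$ and $w_i\in D_j$;
- (S3) at most $4\gamma ke^\lambda$ indices have $w_i\in D_j$.

**Lemma 1.** *The following holds for every sufficiently large constant $\lambda_0=\lambda_0(\eta,\psi)$. Let $(w,z)$ be fixed and $(k,\lambda)$-spread. Let $\Phi$ be admissible, and let $\epsilon$ be independent standard Gaussian noise. Suppose that*
$$\lambda\ge\lambda_0s,\qquad m\ge(1+10\eta)k\lambda,\qquad\ln^2N\le k\le N,\qquad k\min_iw_i^2\ge\ln^2N,$$
*and that $m,n,\max_iw_i\le N^{\mathcal O(1)}$. Then Algorithm 1 returns $\nu$ w.o.p., using $\mathcal O(mn\ln N)$ operations.*

Here $m$ may be much smaller than the sparsity of $z$. The proof shows that the errors at each stage lie in sets that are small and few in number. Restricted isometry is needed only on those sets.

*Proof.* The hypotheses give $J-j_0=\mathcal O(\ln N)$, which proves the operation count. For $j_0\le j\le J$ define
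$$\theta_{ij}=\max\{\tau_j,w_i/2\},\qquad\omega_j(F)=\sum_{i\in F}\theta_{ij}^2/\tau_j^2,$$
$$W_j=\{i\in E_j:z_i\ne0,\ w_i\le2\tau_j\},\qquad\mathcal F_j=\{F\subseteq E_j:\omega_j(F)\le\gamma^4k\}.$$
Write $\omega_j(i)$ for $\omega_j(\{i\})$, and note that $\omega_j(i)\ge1$.

*Step 1: Counting.* The interval $[\tau_j/s,2\tau_j]$ meets at most $\ln(2s)/\gamma+2\le2s/\gamma$ bins. If $w_i\in D_{j-1-l}$ with $l\ge0$, then $\omega_j(i)\ge e^{2\gamma l}/4\ge\gamma l/2$. Moreover $\sum_{l\ge0}e^{-\gamma l/2}\le3/\gamma$. Hence (S2) and (S3) give
$$|W_j|\le4ks,\qquad\sum_{i\in E_j}e^{-\omega_j(i)}\le20kse^\lambda.\tag{6}$$
Every $F\in\mathcal F_j$ satisfies $1\le e^{3\lambda(\gamma^4k-\omega_j(F))}$. Sum over all subsets of $E_j$ and use $3\lambda\omega_j(i)\ge2\lambda+\omega_j(i)$. For large $\lambda_0$ we obtain
$$|\mathcal F_j|\le e^{3\gamma^4k\lambda}\prod_{i\in E_j}\big(1+e^{-3\lambda\omega_j(i)}\big)\le\exp\big(3\gamma^4k\lambda+20kse^{-\lambda}\big)\le e^{4\gamma^4m}.$$

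*Step 2: Restricted isometry.* Put $\Delta=\Phi^T\Phi/m-\mathrm{Id}$. Consider all sets
$$U=W_j\cup W_{j'}\cup F\cup F'\cup\{i\},\qquad F\in\mathcal F_j,\quad F'\in\mathcal F_{j'},\quad i\le n.$$
There are at most $N^{\mathcal O(1)}e^{8\gamma^4m}$ of them. Each has size at most $11ks\le\gamma^4m$. By (F1) with $u=3\gamma^2\sqrt m$, w.o.p. all the corresponding principal submatrices satisfy
$$\|\Delta_{UU}\|\le c_1\gamma^2.\tag{7}$$

*Step 3: Interference from weak entries.* Fix $j$ with $j_0<j\le J$, and abbreviate $\tau=\tau_j$ and $\theta_i=\theta_{ij}$. Define
$$v=z-Q_{j-1}(z),\qquad r=\Phi v+\epsilon,\qquad\xi=\Phi^Tr/m-v,$$
$$X=\{i\in E_j\setminus W_j:|\xi_i|\ge(1-\eta)\theta_i\}.$$
These objects do not depend on the iterates. We claim that w.o.p.
$$\|\xi_{W_j}\|^2\le\gamma^4k\tau^2,\qquad\|\xi_X\|^2\le\gamma^4k\tau^2/4.\tag{8}$$

By (S1),
$$\|v\|^2\le\frac{(1+\eta)\gamma k\tau_{j-1}^2}{1-e^{-2\gamma}}\le(1+\eta)e^{4\gamma}\frac{k\tau^2}2 .$$
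Since $\tau\ge\min_iw_i/4$, we have $k\tau^2\to\infty$. Together with $\gamma\le\eta/10$, this gives
$$\|v\|^2+1\le(1+2\eta)k\tau^2/2.\tag{9}$$

Apply (F1) to $\Phi'=[\Phi\ \ \epsilon]$ with $u=\sqrt k$. Use the subspace spanned by $(v,1)$ and the coordinate vectors of $W_j$, whose dimension is at most $5ks$. The vector $\xi$ consists of the first $n$ coordinates of $(\Phi'^T\Phi'/m-\mathrm{Id})(v,1)$. Thus w.o.p.
$$\|\xi_{W_j}\|\le c\sqrt{ks/m}\,\sqrt k\,\tau\le c\tau\sqrt{k/\lambda_0}.$$
This proves the first bound in (8).

The entries of $r$ are independent, with variance $\|v\|^2+1$ and sub-Gaussian norm at most $c\sqrt k\,\tau$. By (9), Bernstein's inequality and $k\ge\ln^2N$, w.o.p.
$$\|r\|^2\le(1+3\eta)mk\tau^2/2,\qquad\|r\|_\infty\le k^{5/6}\tau .$$
Condition on such an $r$. If $i\in E_j\setminus W_j$, then $z_i=0$ or $z_i>2\tau\ge\tau_{j-1}$, so $v_i=0$. The corresponding columns $\Phi_i$ are therefore independent of $r$. The variables $\xi_i=\langle\Phi_i,r\rangle/m$ for these $i$ are conditionally independent.

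Take $\mu=2m/(k\tau)$. Then $|\mu r_t/m|\le2k^{-1/6}\to0$, and (F2) gives
$$\mathbb Ee^{\pm\mu\xi_i}\le\exp\Big(\frac{(1+\eta)\mu^2\|r\|^2}{2m^2}\Big)\le e^{(1+5\eta)m/k}.$$
As $\theta_i\ge\tau$, Markov's inequality yields $\mathbb P(i\in X)\le2e^{-(1-7\eta)m/k}$.

By (F2), $\xi_i$ has sub-Gaussian norm at most $c\tau/\sqrt\lambda$. So $\mathbb Ee^{3\xi_i^2/(\eta\tau^2)}\le2$ for large $\lambda_0$. On the event $i\in X$ we have $\omega_j(i)\le2\xi_i^2/\tau^2$. Hölder's inequality now gives
$$\mathbb E\big[e^{\xi_i^2/\tau^2}\mathbf 1_{i\in X}\big]\le e^{-\omega_j(i)}\,\mathbb E\big[e^{3\xi_i^2/\tau^2}\mathbf 1_{i\in X}\big]\le e^{-\omega_j(i)}\,2^\eta\,\mathbb P(i\in X)^{1-\eta}\le2e^{-\omega_j(i)-(1+\eta)\lambda}.$$
The last step uses $(1-8\eta)(1+10\eta)\ge1+\eta$. By independence, (6) and $s\le\lambda$,
$$\mathbb Ee^{\|\xi_X\|^2/\tau^2}\le\exp(40kse^{-\eta\lambda})\le e^{\gamma^4k/8}$$
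for large $\lambda_0$. Markov's inequality proves the second bound in (8).

*Step 4: Induction over the thresholds.* Assume (7), and (8) for every $j$. Let $\hat z^j$ be the iterate after stage $j$, and let $\mathbf e^j=\hat z^j-Q_j(z)$. We show that
$$\|\mathbf e^j\|\le4\sqrt{\gamma k}\,\tau_j,\qquad\operatorname{supp}(\mathbf e^j)\setminus W_j\in\mathcal F_j.\tag{10}$$
This holds at $j_0$, where $\mathbf e^{j_0}=0$.

Assume (10) at $j-1$, and use the notation of Step 3. The argument of $Q_j$ in the algorithm is $z+a$, where
$$a=\xi+\zeta,\qquad\zeta=-\Delta\mathbf e^{j-1}.$$
Let $U\subseteq W_j\cup F\cup\{i\}$ for some $F\in\mathcal F_j$ and some $i$. By (7) and the choice of $\gamma$,
$$\|\zeta_U\|\le c_1\gamma^2\|\mathbf e^{j-1}\|\le8c_1\gamma^{5/2}\sqrt k\,\tau=\tfrac12\eta\gamma^2\sqrt k\,\tau.\tag{11}$$

Let $Z=\{i\in E_j:|\zeta_i|\ge\eta\theta_i\}$. Suppose that $\omega_j(Z)>\gamma^4k/2$, and take a minimal $Z'\subseteq Z$ with this property. Removing one index from $Z'$ leaves a member of $\mathcal F_j$, so (11) applies to $Z'$. But $\|\zeta_{Z'}\|^2>\eta^2\gamma^4k\tau^2/2$, a contradiction. Hence $\omega_j(Z)\le\gamma^4k/2$. By (8), also $\omega_j(X)\le\gamma^4k/2$.

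Let $i\in E_j\setminus W_j$ satisfy $|a_i|<\theta_i$. If $z_i=0$, the coordinate is either below the threshold or rounded to zero. If $z_i\ne0$, then $\theta_i=w_i/2>\tau$, so the coordinate passes the threshold and is rounded to $z_i$. In both cases $\mathbf e_i^j=0$. Outside $E_j$ the error vanishes by definition. Therefore
$$F:=\operatorname{supp}(\mathbf e^j)\setminus W_j\subseteq X\cup Z,$$
and $F\in\mathcal F_j$.

It remains to bound the norm. Since $z_i$ is a multiple of $w_i$, rounding $z_i+a_i$ gives a point within $2|a_i|$ of $z_i$. If $z_i$ and $z_i+a_i$ lie on different sides of the threshold, then $|a_i|\ge|z_i-\tau|$ and $|\mathbf e^j_i|\le\tau+2|a_i|$. In every case,
$$|\mathbf e^j_i|\le2|a_i|+\tau\,\mathbf 1\{|a_i|\ge|z_i-\tau|\}.\tag{12}$$
By (S1), at most $4\gamma k$ indices have $z_i\in D_{j-1}\cup D_j$. All other indices have $|z_i-\tau|\ge\gamma\tau/2$, and hence $|\mathbf e^j_i|\le3|a_i|/\gamma$.

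Take $U=W_j\cup F$. By (8) and the definition of $X$,
$$\|\xi_U\|^2\le\|\xi_{W_j}\|^2+\|\xi_X\|^2+\tau^2\omega_j(F)\le\tfrac94\gamma^4k\tau^2 .$$
With (11) this gives $\|a_U\|\le2\gamma^2\sqrt k\,\tau$. Consequently
$$\|\mathbf e^j\|\le\frac3\gamma\|a_U\|+2\sqrt{\gamma k}\,\tau\le(6\gamma+2\sqrt\gamma)\sqrt k\,\tau\le4\sqrt{\gamma k}\,\tau,$$
which proves (10).

*Step 5: Removing the last errors.* At $j=J$ we have $Q_J(z)=z$, $W_J=\emptyset$ and $\theta_i=w_i/2>\tau_J$. In the remaining iterations $v=0$, so $\xi=\Phi^T\epsilon/m$. W.o.p. $\|\epsilon\|^2\le2m$. Since $mw_i^2\ge\ln^2N$, (F2) then gives $|\xi_i|\le w_i/4$ for all $i$ w.o.p.

Let the current error $\mathbf e$ satisfy (10) at $J$. Put $\zeta=-\Delta\mathbf e$ and $a=\xi+\zeta$, and let $\mathbf e'$ be the next error. If $\mathbf e'_i\ne0$, then $|a_i|\ge w_i/2$, and so $|\zeta_i|\ge w_i/4\ge|\xi_i|$. Thus $\operatorname{supp}(\mathbf e')\subseteq Z$, and $Z\in\mathcal F_J$ by the argument of Step 4.

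On this support, (12) gives $|\mathbf e_i'|\le3|a_i|\le6|\zeta_i|$. By (7),
$$\|\mathbf e'\|\le6c_1\gamma^2\|\mathbf e\|\le\|\mathbf e\|/2 .$$
So (10) persists, and the final error has norm at most $4\sqrt{\gamma k}\,\tau_J/N<\min_iw_i$. Its $i$th entry is a multiple of $w_i$, so the error is zero. ∎

### B. Support Recovery at BS and Devices

**Lemma 2.** *For every given $x$, w.o.p. all calls (P1)–(P4) succeed and the message $f$ fits into $b$ nats.*

*Proof.* W.o.p. every cell has at most $2d/B$ devices, of which at most $q$ are active. This is trivial for $B=1$. For $B>1$ it follows from (F3), because $d/B\ge K_I/B\ge\ln^2N$. Condition on such a partition into cells.

Fix a frame, a bin and a number $t>0$. A given cell selects this frame and has $t\alpha$ in this bin with probability at most $\gamma/(R\Lambda)$. Cells choose independently, and at most $K_BB$ of them belong to active clusters. Only $\mathcal O(\ln N)$ bins can be occupied. By (F3), the following therefore hold w.o.p. for every frame and bin:

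- At most $(1+\eta)\gamma\kappa$ cells have $\nu\alpha$ in the bin, where $\nu$ is the number of active devices in the cell.
- At most $(1+\eta)\gamma\kappa$ cells of active clusters have $\alpha$ in the bin.
- At most $(1+\eta)\gamma\kappa L/K_B$ cells in total have $\alpha$ in the bin.
- For each type of probability $\pi>0$, at most $(1+\eta)\gamma\pi\kappa$ cells of active clusters have that type and have $\alpha$ in the bin.

The last assertion uses $\pi\kappa\ge\eta\kappa\ge\ln^2N$.

The first three assertions say that (P1) is $(\kappa,\lambda_B)$-spread. The cells in the fourth contain at most $(1+\eta)\gamma\pi\kappa q$ active devices. Their total number of devices is at most
$$(1+\eta)\gamma\pi\kappa\cdot2d/B=2\gamma(\pi\kappa q)\,d/K_I .$$
Hence the four calls are spread with the following parameters.

| Call | $k$ | $\lambda$ | $s$ | $m$ |
|---|---|---|---|---|
| (P1) | $\kappa$ | $\lambda_B$ | $q$ | $T_1$ |
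| (P2), (P3) | $p\kappa q$ | $\lambda_I$ | $1$ | $T_2$ |
| (P4) | $(1-2p)\kappa q$ | $\lambda_I$ | $1$ | $T_1$ |

In each row $\lambda\ge\lambda_0s$ and $\ln^2N\le k\le2K/\Lambda\le N$. By (5), $m\ge(1+10\eta)k\lambda$. Moreover
$$k\min\alpha^2\ge\eta\kappa R\rho\, e^{-2\Lambda}=\frac{\eta K_BB\rho\ln^6N}{\Lambda(1+K\rho)}=\Omega(\ln^3N).\tag{13}$$

Now condition also on the frames, amplitudes and types. The matrix of each call consists of independent signs, multiplied at a head by independent gains. It is therefore admissible. Consider each call with the true $\mathcal S_B$ supplied and the true signals subtracted. By Lemma 1 and a union bound, all these ideal calls succeed w.o.p. On that event the actual calls coincide with them, by induction on their order.

It remains to encode $f$ when $p>0$. We use the representation of Elias [16]. Cut a type 3 cell into at most $\lceil q\rceil\le2q$ runs of at most $3d/K_I$ devices each. For each active device, write a one followed by its offset in its run. End each run with a zero. This takes at most $q(\log_2(d/K_I)+6)$ bits, which is at most $(1+\eta)q\ln(d/K_I)$ nats because $\ln(d/K_I)\ge5/\eta$.

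Pad these records to equal length, and order them as in the broadcast list. By (F3), w.o.p. there are at most $(1+\eta)pK_BB$ records. Their total length is then at most
$$(1+\eta)^3pH_I\le p^*H_I\le b.$$
Padding the whole string to a fixed length gives a message with at most $e^b$ values. ∎

### C. Lower Bounds on the Acquisition Time

**Lemma 3.** *For all parameter values, every scheme with error probability at most $\delta\le1/2$ satisfies*
$$MC\ge(1-\delta)H_B-h(\delta),\tag{14}$$
$$MC+\min\{b,MC\}\ge(1-\delta)H_I-K_Bh(\delta),\tag{15}$$
$$2MC+\tfrac M2\ln(1+K_I)\ge(1-\delta)(H_B+H_I)-(K_B+1)h(\delta).\tag{16}$$
*The gain matrices need only have a common law, with entries of second moment at most one.*

*Proof.* Suppose that $\tilde Ax$ is observed in standard Gaussian noise. Let $\Sigma$ be side information that determines $\tilde A$, with $(x,\Sigma)$ independent of the noise. The Gaussian maximum entropy bound and Jensen's inequality bound the conditional mutual information by
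$$\frac M2\ln\Big(1+\frac1M\sum_t\mathbb E\operatorname{Var}\big((\tilde Ax)_t\mid\Sigma\big)\Big).\tag{17}$$
Also, if $S$ is a uniform $k$-subset of $\{1,\dots,n\}$ with $1\le k<n$, then
$$\operatorname{Var}\Big(\sum_{i\in S}u_i\Big)=\frac{k(n-k)}{n(n-1)}\sum_i(u_i-\bar u)^2\le\frac kn\sum_iu_i^2.\tag{18}$$
The upper bound is trivial for $k=n$.

Let $S=\mathcal S_B$ be a uniform set of $K_B$ clusters. The BS recovers $S$ from the counts. Fano's inequality and $\ln\binom L{K_B}\ge H_B$ give
$$I(S;y\mid A)\ge(1-\delta)H_B-h(\delta).\tag{19}$$
First activate only the first device of each cluster in $S$. By (17) and (18), the left side of (19) is at most $\frac M2\ln(1+K_B\rho)\le MC$. This proves (14).

Next, given $S$, let the blocks $x_\ell$ with $\ell\in S$ be independent and uniform of weight $K_I$. Inequality (19) still holds, and $S$ determines the counts. Introduce a fictitious head with gains $G$ of the common law, fresh noise, and observation $y'$.

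For $\ell\in S$, run the decoder of head $\ell$ on $(G,y')$, the true counts and $f$. The tuple $(x,A,f,G,y')$ has the same law as $(x,A,f,G^{(\ell)},y^{(\ell)})$. Whenever the actual scheme succeeds, its broadcast counts are the true ones. So this decoder errs with probability at most $\delta$, conditionally on each value of $S$. The same fictitious observation serves for all $\ell\in S$. Since the blocks are independent, Fano's inequality gives
$$I(x;f,y'\mid S,A,G)\ge\sum_{\ell\in S}I(x_\ell;f,y'\mid S,A,G)\ge(1-\delta)H_I-K_Bh(\delta),$$
where the middle sum is taken for each value of $S$ and then averaged.

Applying (18) in each active block and then (17), we get
$$I(x;y\mid S,A)\le MC,\qquad I(x;y'\mid S,A,G)\le MC.\tag{20}$$
The noise in $y'$ is independent of $(x,A,G,f)$, so further conditioning on $f$ cannot increase the second quantity. By the chain rule,
$$I(x;f\mid S,A)+MC\ge(1-\delta)H_I-K_Bh(\delta).\tag{21}$$
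As $I(x;f\mid S,A)\le\min\{b,I(x;y\mid S,A)\}$, this proves (15).

Finally, $\mathbb E[Ax\mid S,A]=K_I\sum_{\ell\in S}\bar a_\ell$, where the average signature $\bar a_\ell$ of cluster $\ell$ satisfies $\|\bar a_\ell\|^2\le M\rho$. By (18), the variances of the entries of this conditional mean sum to at most $MKK_I\rho$. The law of total variance and (17) yield
$$I(S;y\mid A)+I(x;y\mid S,A)=I(x;y\mid A)\le MC+\tfrac M2\ln(1+K_I).\tag{22}$$
Adding (19) and (21), and using (22), proves (16). ∎

### D. Proof of Theorem 1

*(a)* Lemma 2 gives correctness. For the length, (5) implies
$$M\Lambda\le(1+11\eta)K_BB\max\{\lambda_B+pq\lambda_I,\ (1-p)q\lambda_I\}.$$
If $B>1$, then $BH_B\le K/\ln N$. So in every case
$$K_BB\lambda_B\le(1+\eta)(H_B+\lambda_0K),\qquad K_BBq\lambda_I\le(1+\eta)(H_I+\lambda_0K).$$
It follows that
$$M\Lambda\le(1+13\eta)\big(\max\{H_B+pH_I,(1-p)H_I\}+2\lambda_0K\big).$$
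With $p^*$ in place of $p$, the maximum equals $H$. The definition of $p$ and the inequality $H_I\le2H$ give
$$0\le(p^*-p)H_I\le2\eta H_I+\lambda_0K\le4\eta H+\lambda_0K .$$
Hence $M\Lambda\le(1+18\eta)H+4\lambda_0K$. This is (1), for every permitted $R$.

For the complexity, take $R=R_{\max}$. Then $\kappa=\mathcal O(\ln^2N)$ and $T_1+T_2=\mathcal O(q\ln^3N)$. Decoding and subtraction thus cost $\mathcal O(q\ln^4N)$ operations per column, where $q=\mathcal O(\ln^2N)$.

The BS handles $LB$ columns in (P1) and at most $K_Bd$ in (P2). Its cost is $\mathcal O(LK_I\ln^4N+K_Bd\ln^6N)$, which also covers forming the broadcast. By (F3), w.o.p. each frame holds $\mathcal O(\kappa\Lambda)=\mathcal O(\ln^3N)$ cells of active clusters. A head processes at most $B$ frames, hence $\mathcal O(d\ln^3N)$ columns, at cost $\mathcal O(d\ln^9N)$. At most $K_B$ heads decode, which gives the stated total.

For the peak power limit, take $R=1$. Each receiver then makes at most two calls, each with at most $N$ columns and $M$ rows.

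*(b)* If $H=H_B$, use (14). If $H=H_I-b$, use (15) and $H_I\le2H$. Suppose now that $H=(H_B+H_I)/2$. If $K_I\le\ln^2N$, use (16) and $\frac14\ln(1+K_I)\le\ln\ln N$. Otherwise $H_B\le K/\ln N$, and (15) gives $2MC\ge(1-\delta)H_I-K_Bh(\delta)$. Each case yields (2).

*(c)* Take $\delta=1/N$. The denominators in (1) and (2) are $\Theta(C)$, and $K_I\le d/2$ implies $K=\mathcal O(H)$. This gives the first assertion. Under the hypotheses of (3), both denominators are $(1+o(1))C$, and the terms involving $K$ are $o(H)$. Let $N\to\infty$ and then $\eta\to0$. ∎

### E. Two Consequences

**Corollary 1.** *Under the hypotheses of (3), a BS that recovers all of $x$ from $y$ with vanishing error probability needs $M\ge(1-o(1))(H_B+H_I)/C$.*

*Proof.* Use the second distribution of $x$ in the proof of Lemma 3. If $K_I\le\ln^2N$, combine Fano's inequality with (22), noting that $\ln(1+K_I)=o(C)$. Otherwise $H_B\le K=o(H_B+H_I)$. Then combine Fano's inequality given $S$ with (20). ∎

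**Corollary 2.** *Suppose instead that each head sees gains $g_i$ that are constant over the slots, with $g_0\le|g_i|\le1/g_0$ for a fixed $g_0>0$. Under the hypotheses of Theorem 1, detection succeeds w.o.p. with $b=0$, the same complexity, and*
$$M\le\big((1+13\eta)(H_B+H_I)+\mathcal O(K)\big)/\Lambda .$$

*Proof.* Give every cell type 3. Take $T_1=\lceil(1+10\eta)\kappa\lambda_B\rceil$ and $T_2=\lceil(1+10\eta)\kappa q\lambda_I\rceil$. The BS runs only (P1). Each head decodes the devices of active clusters from segment 2 with weights $|g_i|\alpha$, absorbing the sign of $g_i$ into the random column.

Condition on the gains and the partition into cells. For a given frame and bin, the number of active devices is a sum over cells of independent $[0,q]$-valued variables, with total mean at most $\gamma\kappa q$. The same holds for all candidate devices with $2d/B$ in place of $q$. By (F3), the problem is $(\kappa q,\lambda_I)$-spread w.o.p. The factor $g_0^2$ is absorbed by (13), so Lemma 1 applies. Length and complexity are computed as in Section VI-D. ∎

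If these gains meet the conditions of Lemma 3, then (2) still holds. Since $H_B+H_I\le2H$, Corollary 2 is then asymptotically within a factor two of optimal in the regime of (3).

## VII. Conclusion

For large sparse networks, the optimal acquisition time of distributed device detection is $\max\{H_B,H_I-b,(H_B+H_I)/2\}/C$ to first order. Shared signatures with random power levels let the BS and the cluster heads extract different information from the same slots. Rounded thresholding makes this efficient at every receiver.

The result has limitations. It is asymptotic, with large constants, and we make no claim about small networks. Like [1], it assumes synchronization and channel knowledge, and it guarantees success for each given pattern rather than for all patterns at once. The construction is not analyzed for $\min\{K,K\rho\}<\ln^7N$, although Lemma 3 remains valid there. The leading constant remains open when $H=\Theta(K)$ and when the gains are constant.
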